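# A sweep method for the supported solutions of the one-to-all biobjective shortest path problem, near-linear in input and output size on minor-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the one-to-all biobjective shortest path problem with non-negative costs and no cycle of cost (0,0). All its supported efficient paths are described by listing, for each arc, the intervals of weights for which the arc lies on a shortest path from the origin. We compute this description deterministically in $O((m+h\min\{K,N\})\log^5 m)$ time. Here $m$ is the number of arcs, $K$ is the number of intervals, $N$ is the number of extreme supported points summed over all nodes, and $h\le\sqrt m$ is the minor density of the network. No general position assumption is made. On planar networks, and on every class that excludes a fixed minor, the time is linear in input and output size up to a polylogarithmic factor. A near-linear bound for all networks, or for three objectives on series-parallel networks, would give a near-quadratic algorithm for the min-plus matrix product.

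**Keywords** Biobjective path problems; Supported efficient paths; Parametric shortest paths; Output-sensitive algorithms.

## 1. Introduction

In the *biobjective shortest path* (BSP) problem, every arc of a network with $n$ nodes and $m$ arcs has two costs $c^1$ and $c^2$. A path is *supported* if it is shortest for the lengths $c^1+\theta c^2$ for some $\theta>0$. Supported paths form the first phase of the two phase method [1], and they suffice for a broad class of utility functions [2]. One destination can have $n^{\Theta(\log n)}$ extreme supported points [3, 4], even in a planar network [5]. Algorithms are therefore judged by the time they spend per unit of output. The survey [6] covers the area.

There are three main approaches. The dichotomic method [7, 8], revisited recently in [9], treats one destination and runs Dijkstra's algorithm about twice per extreme point. The parametric simplex method [1] moves from tree to tree and spends $O(m)$ time per pivot; see [10] for a general framework of this kind. The ratio-labeling method of Sedeño-Noda and Raith [11] finds the $N$ extreme supported points of all nodes in $O(N(m+n\log n))$ time. Like the earlier methods for second costs in $\{0,1\}$ [12, 13], it scans the arcs at a node whenever the label of that node changes. On networks of bounded degree it therefore takes only logarithmic time per label.

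However, one change of predecessor alters the labels of an entire subtree. Consider a path in which nodes $i$ and $i+1$ are joined by two arcs, of costs $(0,1)$ and $(i,0)$. The shortest path tree changes $n-1$ times, and these changes describe the whole solution. All three approaches take $\Omega(n^2)$ time. We ask whether the one-to-all problem can be solved in time proportional to the changes alone.

This is known for special second costs on planar or surface-embedded networks, namely those arising when the origin moves around a face [14, 15] and those arising from planar maximum flow [16]. For a single objective, Eppstein [17] uses tree clustering in the manner of Frederickson [18] to select a network simplex pivot in $O(\sqrt m)$ time. Sublinear time per change is also known for parametric minimum spanning trees [19]. For shortest path trees with two arbitrary costs, we know of no earlier bound that is sublinear per change, even on planar networks.

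We compute, for every arc, the maximal intervals of $\theta$ on which it lies on a shortest path from the origin. Let $K$ be their number and $h$ the minor density of the network. For non-negative costs without a cycle of cost $(0,0)$, the running time is

$$O\big((m+h\min\{K,N\})\log^5 m\big).$$

On any class that excludes a fixed minor this is $O((m+K)\log^5m)$, which is optimal up to the polylogarithmic factor. On arbitrary networks it is $O((m+K\sqrt m)\log^5m)$. The algorithm needs neither an embedding nor the value of $h$, and degrees are unrestricted.

Two difficulties arise. First, adding a common vector to a group of reduced costs can change which arc has the smallest ratio, so a group cannot be summarized by one arc. We summarize it by its cheapest arc at the current $\theta$, and prove that these summaries change rarely in total. Second, ties are common with integer costs, and pivoting on one tied arc at a time may make changes that are later undone. We resolve all ties at a breakpoint in Dijkstra's order, without traversing the subtrees that move.

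The data structure borrows several ideas. Grouping arcs by pairs of subtrees comes from [17, 18], and kinetic tournaments from [20]. Rebuilding on geometric time scales follows [21, 22]. Our count of tournament events is related to the folklore analysis of kinetic segment trees.

Section 2 defines the problem and Section 3 describes what happens at a breakpoint. Section 4 develops the data structure. Section 5 gives the algorithm, the main theorem and an extension to network flows. Section 6 contains the reductions from the min-plus product, and Section 7 concludes.

## 2. The biobjective shortest path problem

Let $G=(V,A)$ be a directed network with $n\ge2$ nodes, $m\ge2$ arcs and origin $s$. Parallel arcs are allowed and loops are not. Arc $a$ has cost vector $c_a=(c_a^1,c_a^2)$. For any pair $x=(x^1,x^2)$ we write $x(\theta)=x^1+\theta x^2$. Arithmetic operations and comparisons take unit time.

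**Assumption 1** (w.l.o.g.). Every node is reachable from $s$, and parallel arcs have different cost vectors.

**Assumption 2.** All costs are non-negative, and no directed cycle has cost $(0,0)$.

We number the nodes so that every arc of cost $(0,0)$ leads from a smaller to a larger number.

Let $d_v(\theta)$ be the distance from $s$ to $v$ for the lengths $c_a(\theta)$. This function is concave and piecewise linear. Its pieces on $(0,\infty)$ correspond to the *extreme supported non-dominated points* of $v$. Their number is $N_v$, and $N=\sum_vN_v$.

**Definition 1.** An arc $a=(u,v)$ is *tight* at $\theta>0$ if $d_u(\theta)+c_a(\theta)=d_v(\theta)$. The connected components of the set of such $\theta$ are the *tight intervals* of $a$. They may be single points. Their total number over all arcs is $K$.

A path from $s$ is supported efficient exactly when all its arcs are tight at a common $\theta$. The tight intervals thus describe all supported efficient paths, extreme or not. Note that $K\ge n-1$.

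**Definition 2.** The *minor density* $h$ is the least number $h\ge1$ such that every simple minor with $q$ nodes of the underlying undirected graph has at most $hq$ edges.

Such a minor has at most $\min\{m,q^2\}$ edges, so $h\le\sqrt m$. Euler's formula gives $h\le3$ for planar networks and $h=O(\sqrt{g+1})$ for genus $g$. If there is no complete minor on $p$ nodes, then $h=O(p\sqrt{\log p})$ [23, 24].

**Lemma 1.** $K\le 2hN+3m$.

*Proof.* Suppose that $\mu\ge1$ arcs lead from $u$ to $v$. Let $\gamma(\theta)$ be the least of their lengths and put $f=d_u+\gamma-d_v\ge0$.

Between consecutive components of its zero set, $f$ has a concave kink, which is a breakpoint of $d_u$ or $\gamma$. At the right end of every component but the last, $f$ has a convex kink, which is a breakpoint of $d_v$. So there are at most $\min\{N_u,N_v\}+\mu$ components.

Each of the $\mu$ arcs attains $\gamma$ on an interval, possibly empty, and is tight exactly at the zeros of $f$ in that interval. These intervals have disjoint interiors. Each meets at most two components not contained in its interior. Hence the $\mu$ arcs have at most $\min\{N_u,N_v\}+3\mu$ tight intervals.

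Finally, let $V_k=\{v:N_v\ge k\}$. At most $2h|V_k|$ ordered pairs in $V_k$ are joined by an arc. Summing over $k\ge1$ bounds the sum of the minima by $2hN$. □

## 3. Crossing a breakpoint of the parametric program

A spanning tree $T$ determines labels $D_v=(D_v^1,D_v^2)$ with $D_s=(0,0)$, through the condition that the reduced cost

$$\bar c_a=c_a+D_u-D_v,\qquad a=(u,v),$$

vanishes on $T$. An arc is *flat* if $\bar c_a=(0,0)$. It is *negative at* $\theta$ if $(\bar c_a(\theta),\bar c_a^2)$ is lexicographically smaller than $(0,0)$.

A spanning out-tree rooted at $s$ is *optimal after* $\theta$ if no arc is negative at $\theta$. Dijkstra's algorithm with lexicographic labels gives a tree that is optimal after $0$.

Let $T$ be optimal after $\theta_0$, and let $\theta>\theta_0$ be the first value at which an arc is negative. Then $T$ is a shortest path tree on $[\theta_0,\theta]$, and on $(\theta_0,\theta)$ the tight arcs are the flat arcs. If there is no such value, the same holds on $(\theta_0,\infty)$.

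At $\theta$ the tight arcs are the flat arcs together with

$$Q=\{a:\bar c_a(\theta)=0,\ \bar c_a^2<0\},$$

which is the set of negative arcs. Order the nodes lexicographically by $(D_v(\theta),D_v^2,v)$ and denote this order by $\prec$.

Every tight arc $a=(u,v)$ has $u\prec v$. If $c_a\ne(0,0)$, this holds because $D_v(\theta)-D_u(\theta)=c_a(\theta)>0$. Otherwise $D_u^2-D_v^2=\bar c_a^2\le0$, and the node numbers decide in case of equality. We can therefore define

$$\sigma_s=0,\qquad \sigma_v=\min\{\sigma_u+\bar c_a^2:\ a=(u,v)\text{ tight at }\theta\}.\tag{1}$$

Tree arcs are flat, so $\sigma_v\le\sigma_{pred(v)}\le0$, where $pred(v)$ is the predecessor of $v$ in $T$. We say that $v$ *switches* if $\sigma_v<\sigma_{pred(v)}$. At least one node switches, since the head of an arc of $Q$ has $\sigma_v<0$.

**Theorem 1.** *Obtain $T'$ from $T$ by replacing the arc entering each switching node with an arc attaining the minimum in (1). Then:*

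*(a) $T'$ is optimal after $\theta$.*

*(b) A tight interval begins at $\theta$ exactly for the arcs of $Q$. One ends at $\theta$ exactly for the tight arcs $a=(u,v)$ with $\sigma_u+\bar c_a^2>\sigma_v$.*

*(c) The function $d_v$ has a breakpoint at $\theta$ exactly when $\sigma_v<0$.*

*Proof.* One arc of $T'$ enters each node other than $s$, and all its arcs go forward in $\prec$. So $T'$ is an out-tree. Each of its arcs is tight and attains the minimum in (1). By induction along $T'$, every label keeps its value at $\theta$ and its second component changes by $\sigma_v$.

Each reduced cost therefore keeps its value at $\theta$, and its second component becomes $\bar c_a^2+\sigma_u-\sigma_v$. By (1) this is non-negative for tight arcs, which proves (a). The arcs tight just before $\theta$ are those flat for $T$, and the arcs tight just after $\theta$ are those flat for $T'$. This proves (b). The slope of $d_v$ changes by $\sigma_v$, which proves (c). □

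A switch of $v$ occurs at a breakpoint of $d_v$, and it ends a tight interval of the old tree arc. So the total number $P$ of switches over all breakpoints satisfies

$$P\le\min\{K,N\}.\tag{2}$$

If no non-tree arc is ever flat and $Q$ is always a single arc, there are $P+1$ trees and $K=n-1+P$. In that case $K$ essentially counts the extreme supported trees.

## 4. A tournament for the reduced costs

In this section costs are arbitrary, and arc directions are ignored in trees and forests. We maintain a spanning tree $T$ with its labels, a forest $F_0\subseteq T$, a clock $\theta$ and a set of *active* arcs. Initially $F_0=T$. The components of $F_0$ are called *pieces*.

The *key* of $a=(u,v)$ is

$$\big(\bar c_a(\theta),\ \bar c_a^2,\ D_v(\theta),\ D_v^2,\ v,\ \text{index of }a\big).$$

The *winner* of a set of arcs is its active arc with lexicographically least key, if it has an active arc.

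A *bundle* of a forest is the set of all arcs from a component $X$ to a component $Y$, provided this set is non-empty. We allow $X=Y$. Contracting the components gives a minor, so

$$\text{a forest with }q\text{ components has at most }q+2hq\le3hq\text{ bundles.}\tag{3}$$

The bundles of $F_0$ are the *top bundles*. We maintain their winners under four operations.

- *Toggle*$(a)$ activates or deactivates $a$.
- *Cut*$(e)$ deletes $e$ from $F_0$ and returns the new top bundles. It does not change $T$ or the labels.
- *Join*$(B)$ follows one or more cuts. The set $F_0\cup B$ must be a spanning tree, and it becomes both $T$ and $F_0$.
- *Advance* requires $F_0=T$. It moves the clock to the first value, not below the current one, at which an active arc is negative, or reports that there is none.

In this section $P$ is the number of cuts and $U$ is the number of calls to Toggle and Advance.

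We use Euler tour trees [25, 26]. They store a forest under links and cuts. They also identify the component of a node, add a vector to all labels in a component, read a label, place or remove a mark at a node, and count the marks in a component. Each operation takes $O(\log m)$ time, and the marks in a component can be listed in $O(\log m)$ time each.

One such structure holds the labels of $T$. At a Join, we first remove the cut arcs from it. For each new arc in turn, we add its reduced cost to the labels in the component of its head and then link it. Labels are read relative to that of $s$.

### 4.1 Levels and blocks

Let $L=\lceil\log_2n\rceil$ and $\lambda=\lceil\log_2m\rceil$. We keep forests

$$F_0\supseteq F_1\supseteq\dots\supseteq F_L=\emptyset$$

on $V$. The bundles of $F_j$ are the *$j$-bundles*. The $L$-bundles are the classes of parallel arcs, and we call single arcs $(L+1)$-bundles.

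*Level* $j$ consists of $\lambda$ successively coarser partitions of $A$, called *layers*, placed above the partition into $(j+1)$-bundles. The top layer is the partition into $j$-bundles. Each *block* of a layer is the union of one or two blocks of the partition below, its *children*. A block is stored through pointers to its children and parent. Altogether there are $H=(L+1)\lambda=O(\log^2m)$ layers above the single arcs.

Level $L$ is built once, by repeated pairing within each class of parallel arcs. To *rebuild* a level $j<L$, set $F_j=T$ and pair the $(j+1)$-bundles repeatedly. After $\lambda$ steps only the block $A$ remains, and this is the unique $j$-bundle.

Initially all levels $j<L$ are built in this way. Let $t$ count the cuts so far. A Join rebuilds each level $j<L$ for which $\lfloor t/2^j\rfloor$ has increased since the previous Join or the start. These levels form a set $\{0,\dots,J\}$, and we always treat levels in decreasing order of $j$.

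Cut$(e)$ deletes $e$ from every forest that contains it. Let $S$ be one of the two new pieces. The *type* of an arc records whether its tail is in $S$ and whether its head is in $S$. Every block containing several types is split into its type classes.

This preserves the structure. The components of $F_j-e$ are the non-empty intersections of the components of $F_j$ with $S$ and with $V\setminus S$. So the new $j$-bundles are the type classes of the old ones. Each new block has at most one child from each old child.

For the analysis, Toggle$(a)$ destroys and recreates all blocks containing $a$. Under every operation, *when a block is destroyed, so is its parent*.

A *phase* of level $j<L$ lasts from one rebuilding until just before the next, or until the end. Level $j+1$ is rebuilt only together with level $j$. During a phase, the $(j+1)$-bundles and the layers of level $j$ are therefore only refined. The *size* $b$ of the phase is the number of $(j+1)$-bundles at its end.

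**Lemma 2.** *The sizes of all phases sum to $O((m+hP)\log m)$. The number of blocks created is $C=O((m+hP+U)\log^2m)$.*

*Proof.* Immediately after a Join, fewer than $2^j$ cuts have occurred since level $j<L$ was last built. So $F_j$ has at most $2^j$ components. This also holds initially, and for $j=L$.

Suppose a phase of level $j$ is ended by a Join that follows $k$ new cuts. By (3), its size is at most $3h(2^{j+1}+k)$. There are at most $P/2^j$ such phases, and their values of $k$ sum to at most $P$. Their sizes thus sum to at most $9hP$. The last phase has size at most $m$. Summing over the levels gives the first claim.

During a phase, a layer is only refined and ends with at most $b$ blocks. Apart from toggles, at most $2b$ blocks ever appear in it. So a phase creates at most $2\lambda b$ blocks. Building level $L$ creates $O(m\lambda)$ blocks, and a toggle creates $H+1$. □

### 4.2 Finding the blocks that split

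The *representative* of a block is its arc of least index, active or not. For each $j<L$ we store $F_j$ in Euler tour trees. Each $(j+1)$-bundle places one mark there at the tail of its representative and one at the head. When a bundle splits, one part retains the representative. Thus marks are only added during a phase, and there are $2b$ at its end.

**Lemma 3.** *Apart from computing winners, initialization and all cuts and joins take $O((m+hP)\log^4m)$ time.*

*Proof.* For Cut$(e)$, treat the levels $j$ with $e\in F_j$ in decreasing order. No block of any other level splits. When level $j$ is reached, the $(j+1)$-bundles have already been split and their marks placed.

Delete $e$ from $F_j$, and let $Y$ be the new component with fewer marks. List the $(j+1)$-bundles with a mark in $Y$. Visit their ancestors in level $j$, layer by layer, with the parts of a split block temporarily keeping the old parent. At each visited block, group the at most eight children by the types of their representatives. Split the block if there is more than one group.

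Every block that must split is visited. A block of level $j$ lies in one old $j$-bundle, so if none of its arcs has an end in $Y$, they all have the same type. If one of its arcs has an end in $Y$, then so does the representative of the new $(j+1)$-bundle containing that arc.

The work is $O(\log m)$ for the deletion and $O(\lambda\log m)$ per listed mark. To count listed marks, weigh each component by the number of marks its nodes hold at the end of the phase. A cut lists no more marks than the weight of the lighter new component. Charge them to the final marks in that component. The weight of the component containing a final mark at least halves whenever the mark is charged. Hence a phase lists $O(b\log m)$ marks, at a cost of $O(b\log^3m)$.

Building the layers for a phase, and placing and finally removing its marks, takes $O(b\log^2m)$ time. To restore $F_j=T$, we inspect the arcs joined since the last rebuilding and link those still in $T$. This takes $O(P\log m)$ time per level in total. Lemma 2 completes the proof. □

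### 4.3 Maintaining the winners

Each block stores its winner, obtained by comparing the winners of its children.

Two arcs in a block of level $j$ have their tails in one component of $F_j$ and their heads in one component of $F_j$. If the block survives a Join, then $F_j$ lies in both the old and the new tree. Label differences within its components are then unchanged. So, *throughout the life of a block, the difference of the reduced costs of two of its arcs is a fixed vector, and so is the difference of their head labels*.

The order of the two arcs is decided by the sign, just after $\theta$, of the first of these two linear functions that is not identically zero. If both are zero, it is decided by indices. The order therefore changes at most once as the clock increases. In particular, an arc that ceases to win a block never wins that block again.

A block whose two children both have winners schedules the later clock value, if any, at which these two arcs change order. The scheduled values are kept in a priority queue. A Join leaves the winners and scheduled values of surviving blocks valid.

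Advance compares the earliest scheduled value with the first value at which the winner of $A$ is negative, treating a missing value as infinite. If both are infinite, it reports that no arc becomes negative. If the second is strictly earlier, it moves the clock there and stops. Otherwise it moves the clock to the scheduled value and repairs the layers from the bottom up. It recomputes the blocks scheduled for that value and the parents of blocks whose winner changes, and then repeats the comparison. This is correct because the winner of $A$ is negative whenever any active arc is.

An *arrival* occurs when a move of the clock gives an existing block a new winner.

**Lemma 4.** *There are at most $2HC$ arrivals.*

*Proof.* Suppose that arc $a$ arrives at block $x$, and let $y$ be the child containing $a$. Then $a$ wins $y$, and $y$ has existed throughout the life of $x$.

If $a$ already won $y$ when $x$ was created, call the arrival *initial*. An arc arrives at a block at most once, so each block has at most two initial arrivals.

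Otherwise $a$ arrived at $y$ during the life of $x$. Call the arrival at $x$ the *successor* of that arrival at $y$. An arrival at $y$ has at most one successor, because $y$ has only one parent at that moment and $a$ arrives at this parent at most once.

The arrivals thus form disjoint chains. Each chain starts with an initial arrival and rises by one layer at each step. There are at most $2C$ chains, each with at most $H$ members. □

**Theorem 2.** *Any sequence of the four operations, with $P$ cuts and $U$ calls to Toggle and Advance, can be executed deterministically in $O((m+hP+U)\log^5m)$ time and $O(m\log^2m)$ space. The winners of the top bundles are always available, and the label and piece of a node can be found in $O(\log m)$ time.*

*Proof.* Computing the winner and scheduled value of a block takes $O(\log m)$ time. This is done at its creation, when a child has an arrival, and when its scheduled value is reached. In the last case its old winner has been overtaken, so the block itself has an arrival.

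By Lemmas 2 and 4, this work totals $O(HC\log m)=O((m+hP+U)\log^5m)$. Each Advance needs $O(\log m)$ further time, and Lemma 3 bounds the rest. Each layer has at most $m$ blocks, which gives the space bound. □

## 5. A piece-labeling algorithm for one-to-all BSP

At each breakpoint the algorithm solves (1) in the order $\prec$. It stores one number per piece, its *shift*, and $\mathit{shift}(v)$ denotes the shift of the piece containing $v$. A *round* is one execution of lines 3–12. Until line 12, labels and reduced costs refer to the tree with which the round began.

**Algorithm 1: Piece-Labeling BSP (PLBSP)**

```
(1)  Compute a tree T optimal after 0. Initialize the tournament with θ = 0
       and all arcs active. Open an interval at 0 for every flat arc;
(2)  While Advance finds a negative arc do
(3)    Q = ∅; While the winner a of A is negative do
         add a to Q; open an interval for a at θ; Toggle(a);
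(4)    Give the single piece shift 0. Put Q and the winner of A in a heap
         ordered by heads according to ≺;
(5)    While the heap is not empty do
(6)      Remove all arcs with the first head v. Among them choose
           a = (u,v) minimizing x = shift(u) + c̄²(a);
(7)      If x < shift(v) then
(8)        Cut(tree arc entering v); give the piece of v shift x, the other
             piece keeping its shift; record a as the new arc entering v;
(9)        For each new top bundle, insert its winner in the heap
             if it is flat and its head comes after v;
(10)   For each a = (u,v) in Q with shift(u) + c̄²(a) > shift(v) do
         close the interval of a at θ;
(11)   For each top bundle between pieces of different shifts do
         While it has a flat winner a do
           close the interval of a at θ; Toggle(a);
(12)   Join(arcs recorded in this round); reactivate all inactive arcs;
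(13) Extend the intervals that are still open to +∞.
```

**Theorem 3.** *Under Assumptions 1 and 2, PLBSP computes all tight intervals, and the predecessor changes of a sequence of shortest path trees covering all $\theta>0$, in*

$$O\big((m+h\min\{K,N\})\log^5m\big)$$

*time and $O(m\log^2m)$ working space.*

*Proof.* Consider a round whose tree is optimal after the previous clock value. Lines 2 and 3 find the value $\theta$ and the set $Q$ of Section 3. After line 3 no active arc is negative, and all flat arcs are active. By the definition of the keys, during lines 4–9:

(∗) If a top bundle contains a flat arc, its winner is a flat arc whose head is $\prec$-first among the flat arcs of the bundle.

All heap entries are therefore tight arcs. Heads are removed in increasing order. We regard a node without heap entries as processed, with no action, when its turn comes. By lines 4 and 9, the heap contains every arc of $Q$, and every flat winner of a top bundle, whose head is unprocessed.

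We prove by induction along $\prec$ that line 8 is executed for $v$ exactly when $v$ switches, and that $\mathit{shift}(v)=\sigma_v$ once $v$ is processed. A later cut cannot change this shift, since a cut changes shifts only at descendants of the node being processed. The claim is clear for $s$.

When the turn of $v\ne s$ comes, it lies in the piece of its predecessor. So $\mathit{shift}(v)=\sigma_{pred(v)}$. Each heap entry $a=(u,v)$ has $u\prec v$ and offers the value $\sigma_u+\bar c_a^2\ge\sigma_v$. If $v$ does not switch, line 7 fails, as required.

Suppose that $v$ switches, and let $a=(u,v)$ attain the minimum in (1). We must show that some heap entry offers $\sigma_v$. This is immediate if $a\in Q$. Otherwise $a$ is flat and $\sigma_u=\sigma_v$.

Let $a'=(u',v')$ be the winner of the top bundle containing $a$. By (∗), $a'$ is flat and $u'\prec v'\preceq v$. Nodes $u$ and $u'$ are processed and share a piece, so $\sigma_{u'}=\sigma_u=\sigma_v$. If $v'\prec v$, then $v'$ is processed and shares a piece with $v$. This gives

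$$\sigma_{v'}=\sigma_{pred(v)}>\sigma_v=\sigma_{u'},$$

which contradicts (1) for the flat arc $a'$. Hence $v'=v$. The arc $a'$ is in the heap and offers $\sigma_v$, completing the induction.

By Theorem 1, lines 3, 10 and 11 open and close the correct intervals, and line 12 produces a tree that is optimal after $\theta$.

For the running time, the number of cuts is the number $P$ of switches. Every round has a switch, so Advance is called at most $P+1$ times. Every deactivation opens or closes an interval, so there are at most $4K$ toggles.

In a round with $k\ge1$ cuts, the top bundles are only refined, and by (3) at most $3h(k+1)$ remain. Thus lines 9 and 11 examine $O(hk)$ bundles. Outside the tournament, the total work is $O((m+K+hP)\log m)$. With Theorem 2, the running time is

$$O((m+K+hP)\log^5m).$$

Inequality (2) and Lemma 1 give the stated bound. □

### 5.1 An example

Let $s=1$. Arc $(1,2)$ has cost $(1,3)$ and arc $(1,4)$ has cost $(2,4)$. Arcs $(1,3)$, $(3,2)$, $(2,4)$ and $(4,5)$ each have cost $(1,1)$. Start with the tree formed by arcs $(1,2)$, $(1,3)$, $(1,4)$ and $(4,5)$. The non-tree arc $(2,4)$ is flat, and arc $(3,2)$ has reduced cost $(1,-1)$.

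The only round occurs at $\theta=1$, with $Q=\{(3,2)\}$. Node 2 is cut off and receives shift $-1$. Arc $(2,4)$ now wins a new top bundle and enters the heap. It causes node 4 to switch, and the piece $\{4,5\}$ receives shift $-1$. Node 5 does not switch.

Arcs $(1,2)$ and $(1,4)$ are tight for $0<\theta\le1$, arc $(3,2)$ is tight for $\theta\ge1$, and the other arcs are always tight.

### 5.2 Recovering points and paths

**Corollary 1.** *Under Assumptions 1 and 2, all $N$ extreme supported points can be listed in $O((m+hN)\log^5m)$ time. Alternatively, a structure of size $O(K\log m)$ can be built within the time of Theorem 3. For any $v$ and $\theta>0$, it returns an extreme supported point of $v$ optimal at $\theta$ in $O(\log^3m)$ time, and a corresponding path in $O(\log^2m)$ time per arc.*

*Proof.* The initial labels give the first point of each node. By Theorem 1(c), the nodes that gain a point in a round are the switching nodes and their descendants in the old tree. We list them using child lists and read their labels after the Join. This adds $O(N\log m)$ time.

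For the second claim, store the history of each predecessor and of each memory cell of the label structure, as in the fat node method of [27]. There are $O(n+P\log m)=O(K\log m)$ entries. Gusfield's bound [3] gives $N\le m^{O(\log m)}$, so a binary search in a history takes $O(\log^2m)$ time. We query the tree that is optimal after $\theta$. A label requires $O(\log m)$ searches, and a path requires one per arc. □

### 5.3 Biobjective network flows

The parametric network simplex method is also a standard tool for biobjective minimum cost flow; see [28]. Its entering arc has the least ratio, and we break ties by the most negative second reduced cost.

**Theorem 4.** *Given a lexicographically optimal spanning tree basis of a biobjective minimum cost flow problem with finite capacities, $P$ pivots of the parametric network simplex method can be performed in $O((m+hP)\log^5m)$ time, including the computation of all objective vectors.*

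*Proof.* Add the reverse of every arc, with opposite cost. This does not change $h$. For a non-tree arc, activate the forward copy if its flow is at the lower bound and the reverse copy if it is at the upper bound.

After Advance, the winner of $A$ is the entering arc. Dynamic trees [29, 26] find the leaving arc and update the flow in $O(\log m)$ amortized time. The objective vector changes by the amount sent times the reduced cost of the entering arc. That reduced cost is zero at $\theta$, so the pivot preserves the values at $\theta$ of all reduced costs, and the sweep can continue.

A pivot uses one Advance, at most one Cut and one Join, and $O(1)$ toggles. Apply Theorem 2. □

If every pivot moves a positive amount of flow and all pivot ratios differ, then $P+1$ is the number of extreme non-dominated points. For degenerate flow problems, Theorem 4 bounds only the time per pivot.

## 6. Limits of the near-linear bound

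The near-linear bound requires an excluded minor and two objectives. Both restrictions are tied to the *min-plus product* $z_{kj}=\min_i(x_{ki}+y_{ij})$ of two $p\times p$ integer matrices.

**Theorem 5.** *Let $\alpha\ge0$. The min-plus product can be computed in $O(p^{2+2\alpha})$ time if the extreme supported points of all nodes can be listed in either of the following settings:*

*(a) two objectives, on all networks satisfying Assumptions 1 and 2, in $O((m+K+N)^{1+\alpha})$ time;*

*(b) three non-negative objectives, on acyclic series-parallel networks with parallel arcs allowed, in $O((m+N)^{1+\alpha})$ time.*

*Proof.* Add a constant to make all entries non-negative. Multiply them by $p$ and add $i-1$ to $x_{ki}$. Each minimum is now attained by a unique $i$, and the original product is easily recovered. Choose $M$ larger than every sum $x_{ki}+y_{ij}$, and put

$$q_k(\theta)=M\big(k^2+2(p-k)\theta\big),\qquad k=1,\dots,p.$$

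The coefficients are non-negative, and $q_l(k)-q_k(k)=M(l-k)^2$.

(a) Take nodes $s$, $u_i$ and $v_j$. For all $k,i$, add an arc from $s$ to $u_i$ of length $q_k(\theta)+x_{ki}$. For all $i,j$, add an arc from $u_i$ to $v_j$ of length $y_{ij}$. At $\theta=k$ the unique optimal cost vector of $v_j$ is

$$\big(Mk^2+z_{kj},\ 2M(p-k)\big).$$

So the extreme points reveal the product.

For each of the $p$ possible second costs, each node has at most one supported path. Every tight interval of an arc contains the whole optimality interval of some supported path ending with that arc. Hence $m$, $N$ and $K$ are all $O(p^2)$.

(b) Let $\eta$ be the weight of the third objective. Keep the arcs leaving $s$ and replace the nodes $v_j$ by one node $v$. For all $i,j$, add an arc from $u_i$ to $v$ of length $q_j(\eta)+y_{ij}$. The network is series-parallel.

At $(\theta,\eta)=(k,j)$, the unique optimal cost vector of $v$ is

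$$\big(Mk^2+Mj^2+z_{kj},\ 2M(p-k),\ 2M(p-j)\big).$$

These are all the non-dominated points of $v$, and each $u_i$ has at most $p$. So $m+N=O(p^2)$. □

The bound of Corollary 1 for arbitrary networks corresponds to $\alpha=1/2$ in (a), up to logarithms. Any smaller exponent would yield a truly subcubic min-plus product. A near-linear bound in either setting would yield a near-quadratic one, and we know of no such algorithm.

## 7. Conclusions

Under Assumptions 1 and 2, the supported solutions of the one-to-all BSP problem can be described in time near-linear in the size of the network and of the description, on every class of networks that excludes a fixed minor. This holds with arbitrary degrees and arbitrary ties. On general networks the amortized cost per tight interval is $O(\sqrt m\log^5m)$.

The results are theoretical. We report no experiments and have not optimized the logarithmic factors. The bounds concern the one-to-all output, which may be much larger than the number of extreme points of a single destination. Road networks are not planar, but the proof of Theorem 2 uses $h$ only for contractions of subforests of the trees actually visited. Measuring the density of those contractions would be a natural first step toward an implementation.
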